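# Approximated Structured Prediction with Optimal Local Error Guarantees

Claude

*Autonomous unpublished manuscript*

This manuscript strengthens Theorem 1 of Hazan and Urtasun [10]. We keep the variables and the convexity of their program and change only its factor terms. The result bounds the exact program from above on every factor graph and has an error guarantee. On graphs with $n$ vertices, degree $D$ and couplings at most $\beta/D$, with $\beta$ bounded below $1$, the error is $O(n\beta^3/D)$ for all label sets and all vertex potentials. Upper bounds from concave counting numbers, including the tree-reweighted bound, can err by $\Omega(n\beta^2)$. No bound made of vertex and edge terms and valid on all $D$-regular graphs improves our order of error or the threshold $\beta=1$, and at no fixed $\beta$ and label set does such a bound beat ours by more than $O(n\ln D/D)$.

A label is a tuple $\hat y=(\hat y_v)_{v\in V}$ over finite sets, with $|V|=n$. The factors are sets $\alpha\subseteq V$ with $2\le|\alpha|\le r$; we speak of a *graph* when they are distinct pairs. A training example $(x,y)\in\mathcal S$ defines the tables $f_v=e_{y,v}+\theta^\top\phi_v(x,\cdot)$ and $f_\alpha=\theta^\top\phi_\alpha(x,\cdot)$. For $\epsilon,C>0$, $1<p<\infty$ and empirical moments $\mathbf d$, the exact program minimizes
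$$
F(\theta)=\sum_{(x,y)\in\mathcal S}A_{x,y}-\mathbf d^\top\theta+\frac Cp\|\theta\|_p^p,
\qquad
A_{x,y}=\epsilon\ln\sum_{\hat y}\exp\frac{\sum_v f_v(\hat y_v)+\sum_\alpha f_\alpha(\hat y_\alpha)}{\epsilon}.
$$
We usually omit the index $(x,y)$. Each example has messages $\lambda_{v\to\alpha}(\hat y_v)$, which reparametrize its tables as
$$
f_v^\lambda=f_v-\sum_{\alpha\ni v}\lambda_{v\to\alpha},\qquad f_\alpha^\lambda=f_\alpha+\sum_{v\in\alpha}\lambda_{v\to\alpha}.
$$
The *coupling* of a factor is $J_\alpha=\min_\lambda\|f_\alpha^\lambda\|_\infty$. We write $\operatorname{osc}f=\max f-\min f$. For a distribution $b$ on the labels of $\alpha$ with marginals $b_v$, put
$$
I(b)=\sum_{v\in\alpha}H(b_v)-H(b)=\mathrm{KL}\Big(b\,\Big\|\bigotimes_{v\in\alpha} b_v\Big).
$$

The factor entropy in [10] is $c_\alpha H(b)=c_\alpha\sum_vH(b_v)-c_\alpha I(b)$. We untie these coefficients: $H(b_v)$ gets a weight $c_{v,\alpha}\ge0$, and $I(b)$ gets a weight $\rho_\alpha(t)\ge0$, where $t\in[0,1]$ has a probability density $\pi$. Both $\rho_\alpha$ and $\pi$ are bounded and piecewise continuous. The weights are *admissible* if, for some $\eta\in(0,1)$, the function $\gamma(t)=1-t-\eta\int_t^1\pi$ is nonnegative and
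$$
\sum_{\alpha\ni v}c_{v,\alpha}\le\eta,\qquad c_v=1-\sum_{\alpha\ni v}c_{v,\alpha}\qquad(v\in V),\tag{1}
$$
$$
\pi(t)\sum_{\alpha\supseteq\{u,v\}}\frac{\rho_\alpha(t)}{\min(t,1-t)^{|\alpha|-2}}\le2\gamma(t)\qquad(u\ne v,\ 0<t<1).\tag{2}
$$
Condition (2) sums over the factors that contain a pair of vertices, so $\rho_\alpha$ need not decrease with the degree. We use two solutions.

* On a graph, take $\pi(t)=2(1-t)$ and $\rho_\alpha(t)=1-\eta+\eta t$, which gives equality in (2). We call these the *graph weights*. The smaller constant $\rho_\alpha=1-\eta$ is also admissible.
* On a factor graph where each pair lies in at most $\ell$ factors, put $\delta=(1-\eta)/3$ and let $\pi$ be uniform on $[\delta,1-2\delta]$. Then $\gamma\ge0$, with $\gamma=2\delta$ on this interval, so the constant $\rho_\alpha=4\eta\delta^{r-1}/\ell$ is admissible.

The following inequality uses the random-order chain rule, known in coding as the area theorem (cf. [1]), and the derivative formula behind the pinning lemma (cf. [14, 15]). Pinning was applied to free energies in [12]. The new step is the weighted integration by parts (3), which lets each factor be treated separately.

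**Claim 1** *Let $Y$ be any random label. Independently of $Y$, let $R_t$ contain each vertex independently with probability $t$, and put $W_{\alpha,t}=(R_t\setminus\alpha,\,Y_{R_t\setminus\alpha})$. For admissible weights,*
$$
H(Y)\le\sum_vc_vH(Y_v)+\sum_\alpha\int_0^1\pi(t)\Big[\sum_{v\in\alpha}c_{v,\alpha}H(Y_v\mid W_{\alpha,t})-\rho_\alpha(t)\,I(Y_\alpha\mid W_{\alpha,t})\Big]dt,
$$
*where $I(Y_\alpha\mid W)$ is the expected value of $I$ at the conditional law of $Y_\alpha$ given $W$.*

**Proof:** Averaging over $R_t$, define the polynomials
$$
a_v(t)=\mathbb E\,I(Y_v;Y_{R_t\setminus v}),\qquad I_{uv}(t)=\mathbb E\,I(Y_u;Y_v\mid Y_{R_t\setminus\{u,v\}})\ge0 .
$$
Order the vertices by independent uniform times. The chain rule gives $\sum_vH(Y_v)-H(Y)=\sum_v\int_0^1a_v$. Differentiating the inclusion probability of each vertex in turn gives $a_v'=\sum_{u\ne v}I_{uv}$. Since $a_v(0)=\gamma(1)=0$ and $\gamma'=-1+\eta\pi$, integration by parts yields
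$$
\sum_vH(Y_v)-H(Y)=\eta\int_0^1\pi\sum_va_v+\int_0^12\gamma\sum_{\{u,v\}}I_{uv}.\tag{3}
$$

For $\alpha\ni v$ we have $a_v(t)\ge I(Y_v;W_{\alpha,t})$. By (1), the first term on the right is therefore at least $\int\pi\sum_\alpha\sum_{v\in\alpha}c_{v,\alpha}I(Y_v;W_{\alpha,t})$.

For the second term, list $\alpha$ as $v_1,\dots,v_{|\alpha|}$. Two applications of the chain rule give
$$
I(Y_\alpha\mid W_{\alpha,t})=\sum_{i<j}I(Y_{v_i};Y_{v_j}\mid Y_{v_1},\dots,Y_{v_{i-1}},W_{\alpha,t}).
$$
The event $R_t\cap(\alpha\setminus\{v_i,v_j\})=\{v_1,\dots,v_{i-1}\}$ is independent of $R_t\setminus\alpha$ and has probability at least $\min(t,1-t)^{|\alpha|-2}$. Hence
$$
\sum_{\{u,v\}\subseteq\alpha}I_{uv}(t)\ge\min(t,1-t)^{|\alpha|-2}\,I(Y_\alpha\mid W_{\alpha,t}).
$$
By (2), the second term is at least $\int\pi\sum_\alpha\rho_\alpha I(Y_\alpha\mid W_{\alpha,t})$. Substitute $I(Y_v;W)=H(Y_v)-H(Y_v\mid W)$ and rearrange. $\square$

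**Theorem 1** *For nonnegative weights, define*
$$
\Psi_\alpha(f)=\int_0^1\pi(t)\max_{b}\Big\{\langle f,b\rangle+\epsilon\sum_{v\in\alpha}c_{v,\alpha}H(b_v)-\epsilon\rho_\alpha(t)I(b)\Big\}dt,
$$
*where $b$ ranges over distributions on the labels of $\alpha$. Consider the program*
$$
\min_{\theta,\lambda}\ \sum_{(x,y)\in\mathcal S}\Big[\sum_v\epsilon c_v\ln\sum_{\hat y_v}\exp\frac{f_v^\lambda(\hat y_v)}{\epsilon c_v}+\sum_\alpha\Psi_\alpha(f_\alpha^\lambda)\Big]-\mathbf d^\top\theta+\frac Cp\|\theta\|_p^p,\tag{4}
$$
*where a soft-max with $c_v=0$ is a maximum. Let $\tilde A$ be the minimum of the bracket over $\lambda$.*

*(i) The program is unconstrained and jointly convex, and it attains its minimum. Its value equals*
$$
\max_b\sum_{(x,y)}\Big[\sum_v\big(\langle e_{y,v},b_v\rangle+\epsilon c_vH(b_v)\big)+\epsilon\sum_\alpha\tilde H_\alpha(b_\alpha)\Big]-\frac{C^{1-p'}}{p'}\|\mathbf z(b)-\mathbf d\|_{p'}^{p'} .
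$$
*Here the beliefs satisfy the marginalization constraints, $\mathbf z(b)$ is the sum of their expected features, $1/p+1/p'=1$, and $\epsilon\tilde H_\alpha(b)=\inf_f\{\Psi_\alpha(f)-\langle f,b\rangle\}$. If $c_{v,\alpha}=\rho_\alpha=c_\alpha$, then (4) is the program of [10, Theorem 1]. If $c_{v,\alpha}=c_\alpha\le\rho_\alpha(t)$, its objective is no larger than theirs at every $(\theta,\lambda)$.*

*(ii) For admissible weights, $A\le\tilde A$ for every $\theta$.*

*(iii) Suppose also that the example is weak, meaning that $(|\alpha|-1)J_\alpha\le\epsilon c_{v,\alpha}$ whenever $v\in\alpha$. Then*
$$
\tilde A-A\le\frac1\epsilon\sum_\alpha\kappa_\alpha J_\alpha^2,\qquad\kappa_\alpha=\int_0^1\frac{\pi(t)}{2\rho_\alpha(t)}\,dt .
$$
*For the graph weights, $\kappa_\alpha$ equals $\kappa(\eta)=\big(-\ln(1-\eta)-\eta\big)/\eta^2$.*

*(iv) On a graph with admissible weights, if $\eta\le1/4$, $\rho_\alpha(t)\ge1-\eta$ and $2J_\alpha\le\epsilon c_{v,\alpha}$ whenever $v\in\alpha$, then*
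$$
\tilde A-A\le O(\eta)\,\frac1\epsilon\sum_\alpha J_\alpha^2
$$
*with an absolute constant.*

*Consequently, for admissible weights every minimizer $\tilde\theta$ of (4) satisfies*
$$
F(\tilde\theta)\le F(\theta)+\sum_{(x,y)}\big(\tilde A_{x,y}(\theta)-A_{x,y}(\theta)\big)\qquad\text{for all }\theta.
$$
*The hypotheses of (iii) or (iv) are thus needed only at the competitor $\theta$.*

**Proof:** (i) Each vertex or factor term is a maximum, or an average of maxima, of affine functions of $(\theta,\lambda)$. This gives convexity.

Point masses show that each term is at least the largest entry of its table. That entry is at least the average entry plus the oscillation divided by the table size. The averages add up to an affine function of $\theta$ that does not depend on $\lambda$. Since $p>1$, both $\theta$ and all the oscillations are bounded on a sublevel set. The messages are then bounded up to additive constants, which do not affect the objective. So the minimum is attained.

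The difference $\Psi_\alpha(f)-\max f$ is bounded. The conjugate of $\Psi_\alpha$ is therefore finite exactly on the simplex, and $\Psi_\alpha(f)=\max_b\{\langle f,b\rangle+\epsilon\tilde H_\alpha(b)\}$ with $\tilde H_\alpha$ concave and upper semicontinuous. The vertex terms have the same form with $c_vH$ in place of $\tilde H_\alpha$. The beliefs range over a compact convex set, so the minimum and the maximum can be exchanged (cf. [18]). Minimizing over $\lambda$ imposes the marginalization constraints, and minimizing over $\theta$ produces the $\ell_{p'}$ term.

If $c_{v,\alpha}=\rho_\alpha=c_\alpha$, the local entropy is $c_\alpha H(b)$, so $\Psi_\alpha$ is the soft-max of [10]. (We read the minus sign before their regularizer as a misprint, in line with their Lemma 2.) Since $I\ge0$, increasing $\rho_\alpha$ can only decrease $\Psi_\alpha$.

The remaining parts concern a single example. Dividing its tables and messages by $\epsilon$, we take $\epsilon=1$.

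(ii) Let $Y$ have the Gibbs distribution. For every $\lambda$,
$$
A=\sum_v\mathbb Ef_v^\lambda(Y_v)+\sum_\alpha\mathbb Ef_\alpha^\lambda(Y_\alpha)+H(Y).
$$
Bound $H(Y)$ by Claim 1. The terms of a vertex are at most its soft-max. For each value of $W_{\alpha,t}$, the conditional law of $Y_\alpha$ is a candidate in the maximum defining $\Psi_\alpha$. So the terms of a factor are at most $\Psi_\alpha(f_\alpha^\lambda)$.

(iii) Let $b'=\bigotimes_v b_v$. Since $b$ and $b'$ have the same marginals, Pinsker's inequality gives
$$
\langle f_\alpha,b-b'\rangle-\rho I(b)\le J_\alpha\sqrt{2I(b)}-\rho I(b)\le J_\alpha^2/(2\rho).\tag{5}
$$
In particular, every table, weak or not, satisfies
$$
\Psi_\alpha(f_\alpha)\le M_\alpha(f_\alpha)+\kappa_\alpha J_\alpha^2,\qquad M_\alpha(f)=\max_{(q_v)}\Big\{\big\langle f,\textstyle\bigotimes_v q_v\big\rangle+\sum_vc_{v,\alpha}H(q_v)\Big\}.\tag{6}
$$

Let $Q=\bigotimes_{v\in V}q_v$ maximize expected score plus entropy among product distributions. Its value $M$ is at most $A$. Put $\bar f_{\alpha,v}=\mathbb E_Q[f_\alpha\mid\hat y_v]$. Optimality in the coordinate $v$ gives $q_v\propto\exp(f_v+\sum_{\alpha\ni v}\bar f_{\alpha,v})$. Define
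$$
g_\alpha=f_\alpha-\sum_{v\in\alpha}\bar f_{\alpha,v}+(|\alpha|-1)\mathbb E_Qf_\alpha,\qquad\lambda_{v\to\alpha}=c_{v,\alpha}\ln q_v-\bar f_{\alpha,v}.
$$
Then $\mathbb E_Q[g_\alpha\mid\hat y_v]=0$ for all $v\in\alpha$. Up to constants, $f_v^\lambda=c_v\ln q_v$ and $f_\alpha^\lambda=g_\alpha+\sum_vc_{v,\alpha}\ln q_v$.

Evaluated at the marginals of $Q$, the local objectives add up to $M$, by (1). The vertex objectives are maximized there. Hence
$$
\tilde A\le M+\sum_\alpha\int_0^1\pi(t)\max_b\Big\{\langle g_\alpha,b\rangle-\sum_{v\in\alpha}c_{v,\alpha}\mathrm{KL}(b_v\|q_v)-\rho_\alpha(t)I(b)\Big\}dt.\tag{7}
$$

Put $s_v=\|b_v-q_v\|_1$. The function $\tau\mapsto\langle g_\alpha,\bigotimes_v(q_v+\tau(b_v-q_v))\rangle$ and its derivative vanish at $0$. Its second derivative does not change when functions of one variable are added to $g_\alpha$, so on $[0,1]$ it is at most $J_\alpha\sum_{u\ne v}s_us_v$. Therefore
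$$
\langle g_\alpha,b'\rangle\le\tfrac12(|\alpha|-1)J_\alpha\sum_{v\in\alpha}s_v^2.\tag{8}
$$
By weakness and Pinsker's inequality, this is at most $\sum_vc_{v,\alpha}\mathrm{KL}(b_v\|q_v)$. Since $g_\alpha$ has coupling $J_\alpha$, (5) bounds each maximum in (7) by $J_\alpha^2/(2\rho_\alpha(t))$. For the graph weights,
$$
\kappa_\alpha=\int_0^1\frac{s\,ds}{1-\eta s}=\sum_{j\ge0}\frac{\eta^j}{j+2}=\kappa(\eta)\le\frac12+\ln\frac1{1-\eta}.\tag{9}
$$

(iv) Put $\sigma_\alpha^2=\mathbb E_Qg_\alpha^2$. We show that $\tilde A$ and $A$ are both within $O(\eta)\sum_\alpha J_\alpha^2$ of $M+\frac12\sum_\alpha\sigma_\alpha^2$. The table $g_\alpha$ is the double centering of a table of sup-norm $J_\alpha$, so $|g_\alpha|\le4J_\alpha$ and $\sigma_\alpha\le J_\alpha$. Also $\sum_{\alpha\ni v}J_\alpha\le\eta/2$.

For the upper bound on $\tilde A$, let $\alpha=\{u,v\}$ and $\rho=\rho_\alpha(t)$. The Gibbs variational principle, $\ln z\le z-1$ and $|g_\alpha/\rho|\le1$ give
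$$
\langle g_\alpha,b\rangle-\rho I(b)\le\rho\ln\mathbb E_{b'}e^{g_\alpha/\rho}\le\langle g_\alpha,b'\rangle+\frac{\sigma_\alpha^2+16J_\alpha^2(s_u+s_v)}{2\rho}+O(J_\alpha^3).
$$
Now $c_{v,\alpha}\mathrm{KL}(b_v\|q_v)\ge J_\alpha s_v^2$, and likewise for $u$. With (8), the maximum in (7) is at most
$$
\frac{\sigma_\alpha^2}{2\rho}+O(J_\alpha^3)+2\max_s\big(16J_\alpha^2s-\tfrac12J_\alpha s^2\big)\le\frac{\sigma_\alpha^2}2+O(\eta J_\alpha^2).
$$

For the lower bound on $A$ we need an elementary fact:

(T) If the log-ratio of two positive distributions has oscillation at most $\omega$, their total variation distance is at most $\omega/4$.

Indeed, along the exponential interpolation between them, the derivative of the probability of an event is a covariance of size at most $\frac12\cdot\frac\omega2$.

Order the vertices, and set $g_{uv}=0$ and $J_{uv}=0$ for non-edges. Let $G_v=\sum_{u<v}g_{uv}(\hat y_u,\hat y_v)$, so that $|G_v|\le2\eta$. Define a distribution $P$ by
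$$
P(\hat y_v\mid\hat y_{<v})=q_v(\hat y_v)e^{G_v}/z_v(\hat y_{<v}).
$$
The total score equals $M+\sum_v\ln q_v+\sum_vG_v$. By Jensen's inequality,
$$
A-M=\ln\mathbb E_P\prod_vz_v\ge\sum_v\mathbb E_P\ln z_v .
$$
For $0\le\tau\le1$, the tilt of $q_v$ by $\tau G_v$ is at least $e^{-4\eta}q_v$, so it reduces variances by at most that factor. Since $G_v$ has mean zero under $q_v$, Taylor's formula gives
$$
\ln z_v\ge\tfrac12e^{-4\eta}\sum_aq_v(a)\Big(\sum_{u<v}g_{uv}(\hat y_u,a)\Big)^2 .
$$

Fix $v$ and $a$. Write $\xi_u=g_{uv}(\hat y_u,a)$ and $\zeta_u=\mathbb E_P[\sum_{u<j<v}\xi_j\mid\hat y_{\le u}]$. The martingale decomposition of the variance gives
$$
\mathbb E_P\Big(\sum_{u<v}\xi_u\Big)^2\ge\sum_{u<v}\mathbb E_P\operatorname{Var}(\xi_u+\zeta_u\mid\hat y_{<u})\ge(1-\eta)e^{-4\eta}\sum_{u<v}\mathbb E_{q_u}\xi_u^2-\frac1\eta\sum_{u<v}\omega_u^2,
$$
where $\omega_u$ is the largest oscillation of $\zeta_u$ in the variable $\hat y_u$.

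It remains to bound $\omega_u$. Put $B_{ij}=4J_{ij}$ for $i<j$, and $B_{ij}=0$ otherwise. By (T), changing $\hat y_i$ moves $P(\hat y_j\mid\hat y_{<j})$ by at most $B_{ij}$ in total variation. Run the sequential sampler from two values of $\hat y_u$, coupling each step optimally. The disagreement probabilities satisfy $p_j\le\sum_ip_iB_{ij}$ for $j>u$, so $p_j\le(B+B^2+\cdots)_{uj}$. Moreover $\omega_u\le8\sum_{u<j<v}p_jJ_{jv}$. All row and column sums of $B$ are at most $2\eta\le1/2$, so $B+B^2+\cdots$ has operator norm at most $4\eta$. Thus
$$
\sum_u\omega_u^2\le(32\eta)^2\sum_{j<v}J_{jv}^2 .
$$
Averaging over $a$ and summing over $v$ gives $A\ge M+\frac12\sum_\alpha\sigma_\alpha^2-O(\eta)\sum_\alpha J_\alpha^2$. This proves (iv).

Finally, by (ii), $F(\tilde\theta)$ is at most the optimal value of (4). That value is at most the objective at $\theta$ with optimal messages, which gives the last assertion. $\square$

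Put $\beta=\epsilon^{-1}\max_v\sum_{\alpha\ni v}(|\alpha|-1)J_\alpha$. Whenever $0<\beta<1$, part (iii) applies with $\eta=\beta$, and when $\beta\le1/8$ part (iv) applies on graphs with $\eta=2\beta$. The graph weights need no tuning. The objective is jointly convex in $\theta,\lambda,\eta$ and the $c_{v,\alpha}$, and (1) is linear, so they can be optimized for each example inside the same program.

For a graph of maximum degree $D$ we also single out the *default weights*
$$
\eta=\frac D{D+1},\qquad c_{v,\alpha}=\frac1{D+1},\qquad\rho_\alpha(t)=\frac{1+Dt}{D+1},\qquad\pi(t)=2(1-t).
$$
By (i) and (ii), their objective lies everywhere between the exact one and that of [10] with the same $c_v$ and $c_\alpha=1/(D+1)$.

The closest earlier result is the reverse Sidorenko inequality of Sah, Sawhney, Stoner and Zhao [17]. It bounds the partition function edge by edge and is sharp for triangle-free graphs, but it fails in the presence of triangles and does not treat larger factors. For pairs, the maxima in $\Psi_\alpha$ are closely related to the induced matrix norms of [6]. Earlier refinements of the entropy bound gain accuracy by enlarging the regions, at a cost exponential in their size (cf. [7, 8, 9, 12]). Estimates for the mean-field lower bound $M$ appear in [2, 3, 5, 12]; they give $O(n/\sqrt D)$ for Ising models at all temperatures, and $O(n/D)$ for homogeneous ferromagnets at high temperature. One can also learn by sampling if $\theta$ is confined to a fast-mixing set (cf. [4]). Program (4) is deterministic, keeps the original messages, and is an upper bound for every $\theta$.

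From now on $\epsilon=1$. The next lemma shows that on weak examples the closed-form rule of [10] still computes optimal messages. The use of correlation coefficients to control the Hessian follows [20].

**Lemma 1** *Let the example be weak and let $\rho_\alpha>0$. After maximizing over $b$ with prescribed marginals, each local objective in $\Psi_\alpha(f_\alpha^\lambda)$ is concave in those marginals. Suppose also that (1) holds, that each $\rho_\alpha$ is constant, and that up to additive constants*
$$
\mu_{\alpha\to v}=\rho_\alpha\ln\sum_{\hat y_\alpha\setminus\hat y_v}\exp\frac{f_\alpha+\sum_{u\in\alpha\setminus v}(\rho_\alpha\ln b_u-\mu_{\alpha\to u})}{\rho_\alpha},\qquad \ln b_v=f_v+\sum_{\alpha\ni v}\mu_{\alpha\to v}.\tag{10}
$$
*Then $\lambda_{v\to\alpha}=c_{v,\alpha}\ln b_v-\mu_{\alpha\to v}$ attains $\tilde A$.*

**Proof:** Write $f=f_\alpha^\lambda$, $\rho=\rho_\alpha(t)$ and $a=(|\alpha|-1)J_\alpha$. The Hessian of
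$$
\Lambda(\nu)=\rho\ln\sum_{\hat y_\alpha}\exp\frac{f+\sum_v\nu_v}{\rho}
$$
in the direction $(\xi_v)$ is $\rho^{-1}\operatorname{Var}_b(\sum_v\xi_v)$, where $b$ is the associated distribution. Every pair marginal of $b$ is a product of functions of one variable and a factor $e^g$ with $|g|\le J_\alpha/\rho$. By (T), conditional expectation from one variable to another shrinks oscillations by the factor $J_\alpha/\rho$. Composing this operator with its adjoint and considering nonconstant eigenfunctions shows that the maximal correlation is at most $J_\alpha/\rho$. Hence
$$
\operatorname{Var}_b\Big(\sum_v\xi_v\Big)\le(1+a/\rho)\sum_v\operatorname{Var}_b\xi_v .
$$

The local objective at marginals $q$ is $-\Lambda^*(q)+\sum_v(c_{v,\alpha}-\rho)H(q_v)$. For positive $q$ and a tangent direction $(\dot q_v)$, put $\chi=\sum_v\sum_{\hat y_v}\dot q_v^2/q_v$. Inverting the Hessian bound shows that the second derivative of $\Lambda^*$ is at least $\rho\chi/(1+a/\rho)\ge(\rho-a)\chi$. The second derivative of the entropy terms is at most $(\rho-a)\chi$. This proves concavity, which extends to the boundary by continuity.

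Now assume (10) and put
$$
b_\alpha\propto e^{f_\alpha^\lambda/\rho_\alpha}\prod_{v\in\alpha}b_v^{1-c_{v,\alpha}/\rho_\alpha}.
$$
By (10) its marginals are the $b_v$. The displayed form is then the stationarity condition of the local problem, so by concavity $b_\alpha$ is a global maximizer. Also $f_v^\lambda=c_v\ln b_v$ up to a constant, so $b_v$ maximizes the vertex objective. These beliefs are consistent. The sum of the local objectives at them is therefore the same for all messages and bounds the bracket in (4) from below, with equality at $\lambda$. $\square$

Equation (10) is the update of [10, Lemma 1] with factor counting numbers $\rho_\alpha$ and vertex counting numbers $1-\sum_{\alpha\ni v}\rho_\alpha$. The latter are typically negative, a case in which [10] asserts only stationarity. On weak examples with admissible weights, its fixed points are globally optimal for the given $\theta$ and certify an upper bound on $A$.

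**Lemma 2** *At any $(\theta,\lambda)$, let $b_v$ maximize the vertex objective, and let $b_\alpha$ be the $\pi$-average of a measurable choice of maximizers in $\Psi_\alpha(f_\alpha^\lambda)$. A subgradient of (4) has components*
$$
\sum_{\hat y_\alpha\setminus\hat y_v}b_\alpha(\hat y_\alpha)-b_v(\hat y_v)\qquad\text{and}\qquad z_i(b)-d_i+C|\theta_i|^{p-1}\operatorname{sign}\theta_i
$$
*with respect to $\lambda_{v\to\alpha}(\hat y_v)$ and $\theta_i$.*

**Proof:** Freezing the maximizers gives a differentiable convex minorant of the objective that touches it at the given point. The stated vector is its gradient. $\square$

**Claim 2** *(a) At step $j$, move $(\theta,\lambda)$ a distance $1/j$ against the subgradient of Lemma 2, stopping if it vanishes. This iteration converges to a global minimizer of (4).*

*(b) On a weak example on a graph, with weights satisfying (1), $\eta\le1/2$ and $\rho_\alpha=1-\eta$, the parallel iteration of (10) converges geometrically with ratio $\eta$, modulo additive constants.*

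**Proof:** Both arguments are standard; for (b) cf. [16].

(a) Let $w_j$ be the iterate, $g_j$ its subgradient, $E_j$ its suboptimality and $w^*$ any minimizer. Then
$$
\|w_{j+1}-w^*\|^2\le\|w_j-w^*\|^2-\frac{2E_j}{j\|g_j\|}+\frac1{j^2}.
$$
So the distance to each minimizer converges, the subgradients are bounded, and $\liminf E_j=0$. A subsequence converges to a minimizer, and hence so does the whole sequence.

(b) Let $\dot\mu$ be the difference of two message vectors, and let $\alpha=\{u,v\}$. By (T) as in Lemma 1, and because $|1-1/\rho_\alpha|\le1$, the updated difference satisfies
$$
\operatorname{osc}\dot\mu^{\rm new}_{\alpha\to v}\le J_\alpha\sum_{\alpha'\ni u}\operatorname{osc}\dot\mu_{\alpha'\to u}.
$$
Thus $\max_v\sum_{\alpha\ni v}\operatorname{osc}\dot\mu_{\alpha\to v}$ contracts by the factor $\eta$. $\square$

Outside the weak regime we have no closed-form update, and the maximization in $\Psi_\alpha$ need not be concave. It involves a single factor, so for fixed label sets it can be approximated by a grid search of fixed dimension. For large label sets, introduce a variable table $g_\alpha$, constrained to be weak, and use the factor term $\Psi_\alpha(g_\alpha)+\max(f_\alpha^\lambda-g_\alpha)$. This term is jointly convex and at least $\Psi_\alpha(f_\alpha^\lambda)$, with equality at $g_\alpha=f_\alpha^\lambda$. Parts (ii)–(iv) therefore persist, and by Lemma 1 only concave maximizations occur. The pointwise comparison with [10] and the all-temperature bounds below refer to (4) itself.

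We next show that counting numbers alone cannot give these guarantees. Call weights on a graph *classical* if each $\rho_{\{u,v\}}$ is a constant at most $c_{u,\{u,v\}}+c_{v,\{u,v\}}$ and
$$
\hat c:=\sum_v\Big(c_v+\sum_{\alpha\ni v}c_{v,\alpha}\Big)\ge n .
$$
For binary labels, the second condition is necessary for an upper bound when all tables vanish. The first covers every nonnegative combination of local entropies and conditional entropies (cf. [11]). This includes the convex programs of [10], the tree-reweighted bounds [19], and, by [13], all counting numbers whose entropy is concave on the local polytope.

By the *Ising model* we mean labels $\pm1$, $f_v=0$ and $f_{\{u,v\}}=J\hat y_u\hat y_v$ on a $D$-regular graph.

**Claim 3** *(a) For the Ising model with $J=\beta/D>0$, classical weights give $\tilde A\ge n\ln(2\cosh(\beta/2))$. For every fixed $\beta>0$ and large $D$, their error is $\Omega(n)$, whereas the default weights have error $O(n\ln D/D)$.*

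*(b) On every $D$-regular graph there is a learning problem with the following property. The default weights give $F(\tilde\theta)-\min F=O(n\ln D/D)$, while all classical weights with $\hat c=n$ give $F(\tilde\theta)-\min F\ge n/5000-O(n\ln D/D)$.*

**Proof:** Let $h(m)$ be the entropy of a sign with mean $m$, and put $\varphi(\beta)=\max_m\{\beta m^2/2+h(m)\}$.

(a) Classical local entropies are concave, so at $\lambda=0$ each local maximum is attained at a belief invariant under the global sign flip. Such beliefs have uniform marginals and are consistent, so $\lambda=0$ is optimal. Hence
$$
\tilde A=\hat c\ln2+\sum_\alpha\max_m\{Jm-\rho_\alpha(\ln2-h(m))\}=\hat c\ln2+\sum_\alpha\rho_\alpha\ln\cosh(J/\rho_\alpha),\tag{11}
$$
with the limiting value when $\rho_\alpha=0$. Use the same $m$ on all edges and note that $\sum_\alpha\rho_\alpha\le\hat c$. This gives
$$
\tilde A\ge n\max_m\{\beta m/2+h(m)\}=n\ln(2\cosh(\beta/2)).
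$$
The last maximum exceeds $\varphi(\beta)$, because it exceeds $\ln2$, the maximum defining $\varphi$ is attained in $[0,1)$, and $m>m^2$ on $(0,1)$.

For the default weights, $m_um_v\le(m_u^2+m_v^2)/2$ gives $\sum_\alpha M_\alpha(f_\alpha)\le n\varphi(\beta)$. Product distributions give $A\ge n\varphi(\beta)$. By (6) and (9),
$$
n\varphi(\beta)\le A\le\tilde A\le n\varphi(\beta)+\frac{n\ln2}{D+1}+\Big(\frac12+\ln(D+1)\Big)\frac{n\beta^2}{2D}.
$$
This proves both error estimates.

(b) Take one example with $y=(1,\dots,1)$, zero loss, the single feature $D^{-1}\sum_{\{u,v\}}\hat y_u\hat y_v$ summed over edges, $p=2$ and $C=n$. Since $A\ge n\ln2$,
$$
F(\theta)\ge n\big(\ln2-\tfrac18+\tfrac12(\theta-\tfrac12)^2\big).
$$
Since $\varphi(1/2)=\ln2$, part (a) shows that the exact and the default objectives at $\theta=1/2$ are both $n(\ln2-1/8)+O(n\ln D/D)$. This proves the first assertion.

For classical weights with $\hat c=n$, at least $nD/4$ edges have $\rho_\alpha\le4/D$. By (11), the derivative of their objective at $\theta=0.48$ is at least $n(\frac14\tanh0.12-0.02)>0$. So $\tilde\theta\le0.48$, and $\frac12(0.02)^2=1/5000$. $\square$

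For $\beta<1$ one can instead take the graph weights with $\eta=\beta$ and $c_{v,\alpha}=J$. Since $h(m)\le\ln2-m^2/2$, we get $M_\alpha=2J\ln2$, and (6) gives
$$
A\le\tilde A\le n\ln2+\kappa(\beta)\frac{n\beta^2}{2D}.\tag{12}
$$
The classical error is thus at least $n\ln\cosh(\beta/2)-\kappa(\beta)n\beta^2/(2D)$, which has order $n\beta^2$ as $\beta\to0$ for every $D\ge3$. For example, take a toroidal grid with $J=0.1$. Per vertex, the excess over $\ln2$ is at least $0.0099$ for $A$, at most $0.0139$ for (12), and at least $0.0198$ for every classical bound.

Finally we compare (4) with all bounds of its shape. Fix $D\ge2$ and a label set of size $k$. A *local bound* is a pair of real functions $L_0,L_1$ such that
$$
A\le\sum_vL_0(f_v)+\sum_\alpha L_1(f_\alpha)
$$
for all $D$-regular graphs, all orientations of their edges and all tables. Neither convexity nor computability is assumed. Let $L^*$ be the infimum of the right side over reparametrizations. By Theorem 1, uniform admissible weights define a local bound.

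**Claim 4** *Let $L_0,L_1$ be any local bound.*

*(a) For all tables on a $D$-regular graph, the default weights satisfy*
$$
\tilde A\le L^*+\frac{n\ln k}{D+1}+\Big(\frac12+\ln(D+1)\Big)\sum_\alpha J_\alpha^2 .
$$

*(b) For the Ising model, the following estimates hold uniformly over local bounds.*

1. *For fixed $D$ and $J\downarrow0$, the error $L^*-A$ on $K_{D,D}$ is at least $\frac{D-1}3J^3-O(J^4)$ per edge. So the order in Theorem 1(iv) is optimal.*
2. *For $J=\beta/D$, fixed $0<\beta<1$ and $D\to\infty$, we have $L^*\ge n\ln2+(\kappa(\beta)-o(1))\,n\beta^2/(2D)$. So the constant in (12) is optimal.*
3. *For $J=1/D$, the error on $K_{D,D}$ is at least $\frac14\ln D-O(1)$. So the order $n\ln D/D$ in Claim 3(a) is optimal at $\beta=1$.*
4. *For $J=-\beta/D$, fixed $\beta>1$ and large $D$, the error on $K_{D+1}$ is $\Omega(n)$. So the threshold $\beta=1$ is optimal.*

**Proof:** (a) Fix any reparametrization $f$ and an edge $\alpha=\{u,v\}$. Put $g_\alpha=f_\alpha+(f_u+f_v)/D$. On $K_{D,D}$, place $f_\alpha$ on every edge, $f_u$ on every left vertex and $f_v$ on every right vertex. Bounding this partition function from below by product distributions gives
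$$
D^2M_\alpha(g_\alpha)\le D^2L_1(f_\alpha)+DL_0(f_u)+DL_0(f_v).
$$
Summing over the edges of the original graph yields $\sum_\alpha M_\alpha(g_\alpha)\le\sum_vL_0(f_v)+\sum_\alpha L_1(f_\alpha)$. The tables $g_\alpha$, with zero vertex tables, form another reparametrization. Evaluate the bracket of (4) there and apply (6) and (9).

(b) We first show that for any two $D$-regular graphs $G,G'$, with $n,n'$ vertices and the same $J$,
$$
L^*(G)/n\ge A(G')/n'.\tag{13}
$$
Let $f$ reparametrize the model on $G$, and let $\operatorname{av}$ denote the average entry of a table. These averages sum to zero. For $v\in\alpha$, place $f_v$ on all vertices of $G'$ and $f_\alpha$ on all its edges. The resulting score is the Ising score, plus a linear form in the signs, plus $n'(\operatorname{av}f_v+\frac D2\operatorname{av}f_\alpha)$. By sign symmetry and Jensen's inequality, the linear form cannot decrease the partition function. Hence
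$$
L_0(f_v)-\operatorname{av}f_v+\tfrac D2\big(L_1(f_\alpha)-\operatorname{av}f_\alpha\big)\ge A(G')/n'.
$$
Summing over the $nD$ incident pairs $(v,\alpha)$ and dividing by $D$ proves (13).

For item 1, expanding in $J$ gives
$$
A=n\ln2+\tfrac12J^2\cdot\#\text{edges}+J^3\cdot\#\text{triangles}+O(J^4).
$$
The graph $K_{D+1}$ has $(D-1)/3$ triangles per edge and $K_{D,D}$ has none. Apply (13).

For the other items, let $\Sigma_N$ be a sum of $N$ independent uniform signs, so that
$$
A(K_{D+1})=(D+1)\ln2+\ln\mathbb E\exp\big(J(\Sigma_{D+1}^2-D-1)/2\big).\tag{14}
$$
In item 2, the central limit theorem and Fatou's lemma show that the last term is at least $-\frac12\ln(1-\beta)-\frac\beta2-o(1)=\beta^2\kappa(\beta)/2-o(1)$. Apply (13) with $G'=K_{D+1}$.

For item 3, Gaussian integration gives
$$
T_N:=\mathbb Ee^{\Sigma_N^2/2N}=\sqrt{\frac N{2\pi}}\int_{\mathbb R}e^{-N(s^2/2-\ln\cosh s)}ds=\Theta(N^{1/4}),
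$$
since $s^2/2-\ln\cosh s=\Theta(\min(s^2,s^4))$. The expectation in (14) is at least $T_{D+1}/e$. The inequality $ab\le(a+b)^2/4$, applied to the sums of the signs on the two sides, gives $A(K_{D,D})\le2D\ln2+\ln T_{2D}$. By (13), the error on $K_{D,D}$ is at least
$$
\frac{2D}{D+1}(\ln T_{D+1}-1)-\ln T_{2D}=\frac14\ln D-O(1).
$$

In item 4, (14) gives $A(K_{D+1})\le(D+1)\ln2+\beta$. Product distributions with opposite means on the two sides give $A(K_{D,D})\ge2D\varphi(\beta)$, and $\varphi(\beta)>\ln2$ for $\beta>1$. Apply (13) with $G=K_{D+1}$ and $G'=K_{D,D}$. $\square$

Disjoint unions extend these examples to arbitrarily large $n$. For factors of size three or more, Theorem 1(i)–(iii) holds as stated, but we do not claim that its error is optimal.
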